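# Solving Matrix Games in Quantum Time $\sqrt{mn}/\epsilon$, up to Subpolynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm that finds an $\epsilon$-approximate equilibrium of a zero-sum game with payoff matrix $A\in[-1,1]^{m\times n}$ of rank $r\ge1$ in time $\sqrt{(m+n)\min\{r,\epsilon^{-2}\}}/\epsilon$, up to a factor $(mn/\epsilon)^{o(1)}$. It uses quantum access to the payoffs and quantum-readable memory, and its output is classical. Up to the same factor, its runtime on every game is at most $\min\{\sqrt{mn}/\epsilon,\sqrt{m+n}/\epsilon^2\}$. The best previous bounds were $\widetilde O(\sqrt{m+n}\,\epsilon^{-5/2}+\epsilon^{-3})$ time and $\widetilde O((m+n)\epsilon^{-4/3})$ queries.

We prove matching query lower bounds when $r$ and $1/\epsilon$ exceed an absolute constant. They hold at every such accuracy when payoffs are given as expectations, and for $\epsilon\ge1/r$ when payoffs can be read exactly. The algorithm applies variance reduction recursively and at each level works with a small sample of the pure strategies.

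## 1 Introduction

Two-player zero-sum games are a basic model in game theory and a standard form for linear programming. Given $A\in[-1,1]^{m\times n}$, the task is to find an $\epsilon$-approximate saddle point of $\min_x\max_y y^\top Ax$, meaning probability vectors $x\in\Delta^n$ and $y\in\Delta^m$ with
$$\max_i\,[Ax]_i-\min_j\,[A^\top y]_j\le\epsilon .$$

Classical first-order methods trade accuracy against problem size. Exact gradient methods take time $\widetilde O(mn/\epsilon)$ [Nem04], and sampling methods take time $\widetilde O((m+n)/\epsilon^2)$ [GK95]. Carmon, Jin, Sidford and Tian [CJST19] combine the two through variance reduction, although their method still reads the whole matrix. Known quantum algorithms face a similar tradeoff: they scale as $\sqrt{m+n}$, but with a higher power of $1/\epsilon$ than classical sampling. Bouland et al. [BGJST23] ask to what extent this tradeoff is inherent and what the optimal query complexity is.

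We show that a quantum computer can keep the $1/\epsilon$ rate while paying only the square root of the input size, up to subpolynomial factors. In the computational model of [BGJST23], a game of rank $r\ge1$ can be solved in time
$$\widehat O\left(\frac{\sqrt{(m+n)\min\{r,\epsilon^{-2}\}}}{\epsilon}\right)\le\widehat O\left(\min\left\{\frac{\sqrt{mn}}{\epsilon},\frac{\sqrt{m+n}}{\epsilon^2}\right\}\right),\tag{1}$$
where $\widehat O$ hides a factor $(mn/\epsilon)^{o(1)}$ specified in Section 2. The algorithm does not need to know $r$.

### 1.1 Our approach

A standard symmetrization reduces the problem to finding $z\in\Delta^N$ with $Gz\le\epsilon\mathbf 1$, where $G$ is skew-symmetric and $N=m+n+1$. We build on two ideas from [CJST19]. One is to implement the relaxed proximal step of Nemirovski's prox-method with a cheaper inner method. The other is to estimate $Gz$ from a known value of $Gw$ by sampling from the difference $z-w$.

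Amplitude estimation finds a coordinate of $G(z-w)$ to error $\|z-w\|_1/\tau$ at cost about $\tau$. The prox-method with step size $\tau$ makes about $1/(\epsilon\tau)$ steps. The product of these two quantities does not depend on $\tau$, so we can afford a whole hierarchy of step sizes. Our first contribution is a recursion that turns $K$ proximal steps of size $\tau$ into one of size $K\tau/4$. Each level estimates gradients only to the precision that its own step size requires.

This alone would cost $N/\epsilon$, since it estimates every coordinate. Our second contribution is to run the recursion on a few *active* rows. We require each proximal step $z$ to satisfy a weak *width* bound $\tau[Gz]_i\le M$ on all rows, active or not. Before each step we activate a sample of the rows that had large payoffs in earlier steps of the same call. The next step then has small payoff on the sample. By a net argument, it also has small payoff on most of the rows that the sample represents. As a result, each row has a large payoff in only $O(\log N)$ of the $K$ steps.

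Each level therefore multiplies $\tau$ by $K/4$ and multiplies $M$ by roughly $\log N$. After a few levels the ratio $M/\tau$ is below $\epsilon$.

The sample size is governed by the metric entropy $d$ of $G\Delta^N$, which is at most about $\min\{r,\epsilon^{-2}\}$. Amplitude amplification draws the sample with about $\sqrt{Nd}$ row tests. These tests concern only the steps of the current call, so they need only that call's precision. Every level thus costs about $\sqrt{Nd}/\epsilon$.

### 1.2 Method complexity compared with prior art

The table omits logarithmic factors, and subpolynomial factors in its last row.

| Method | Type | Time |
|---|---|---|
| Mirror-prox [Nem04] | classical | $mn/\epsilon$ |
| Sampling [GK95] | classical | $(m+n)/\epsilon^2$ |
| Variance reduction [CJST19] | classical | $mn+\sqrt{mn(m+n)}/\epsilon$ |
| [LCW19] | quantum | $\sqrt{m+n}/\epsilon^4$ |
| [vAG19] | quantum | $\sqrt{m+n}/\epsilon^3$ |
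| [BGJST23], see also [GJLW23] | quantum | $\sqrt{m+n}/\epsilon^{5/2}+1/\epsilon^3$ |
| [Hei26] | quantum | $(m+n)/\epsilon^{4/3}$ (queries) |
| Theorem 1 | quantum | $\min\{\sqrt{mn}/\epsilon,\ \sqrt{m+n}/\epsilon^2\}$ |

**Comparison with classical methods.** The bound $\sqrt{mn}/\epsilon$ improves the dependence of mirror-prox on input size quadratically. It is sublinear whenever $\epsilon\ge(mn)^{-1/2+\delta}$ for a fixed $\delta>0$.

**Comparison with quantum methods.** The gain is particularly large for rectangular or low-rank games. For example, let $m=n^2$ and $\epsilon=1/n$. Every earlier bound in the table is at least the input size $n^3$, while (1) is $n^{5/2+o(1)}$.

### 1.3 Additional contributions

Our algorithm also works when each payoff is available only as the bias of a coherently tossed coin, as when payoffs are expectations of a simulation. With this access, we show that (1) is optimal up to its subpolynomial factor whenever $r$ and $1/\epsilon$ exceed an absolute constant.

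With exact entry queries, we prove the same lower bound under the additional condition $\epsilon\ge1/r$. For unrestricted games this condition reads $\epsilon\ge1/\min\{m,n\}$. The best previous lower bound was $\Omega(\sqrt{\max\{m,n\}\min\{m,n,1/\epsilon\}})$ [Hei26, Sen26].

Our lower bounds concern finding strategies. We do not settle the complexity of estimating only the value, or the exact-entry complexity of rectangular or low-rank games when $\epsilon<1/r$.

### 1.4 Related work

Reweighting violated constraints and sampling a net of them is due to Clarkson [Cla95]; see also [HW87, BG95]. The role of width in iterative methods goes back to [PST95]. Our use of these ideas differs in that each sampled problem is handled by one approximate proximal step, whose width is controlled recursively.

Hierarchies of reference points appear in classical game solvers [CJJS23, KOS26]. Sidford and Zhang [SZ23] use quantum mean estimation to reduce variance in stochastic optimization, and [Hei26] exploits its linear dependence on precision for games. For tall linear programs, Apers and Gribling [AG23] give a high-precision quantum method with runtime $\sqrt m\cdot\mathrm{poly}(n,\log m,\log(1/\epsilon))$. Our lower bounds use Ambainis's adversary method [Amb02].

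### 1.5 Paper outline

Section 2 fixes notation and the computational model. Section 3 develops the recursion and involves no quantum computation. Section 4 implements it and proves (1). Section 5 proves the lower bounds. Appendix A contains two standard lemmas.

## 2 Notation

**Problem setup.** We write $\Delta=\Delta^N$ for the probability simplex, $e_i$ for the basis vectors, and $\ell=\lceil\log_2N\rceil\ge2$. The matrix $G\in[-1,1]^{N\times N}$ is skew-symmetric, so $\langle Gz,z\rangle=0$. A *$\zeta$-cover* is a finite set $\mathcal N\subset\mathbb R^N$ such that every $Gz$ with $z\in\Delta$ is within $\ell_\infty$ distance $\zeta$ of $\mathcal N$.

**Divergences.** Let $V_w(u)=\sum_iu_i\log(u_i/w_i)$, and let $H(u,w)=\|\sqrt u-\sqrt w\|_2$ be the Hellinger metric. The function $H^2$ is convex in each argument. We use the standard inequalities
$$H^2(u,w)\le V_w(u),\qquad H^2(u,w)\le\|u-w\|_1\le2H(u,w),\qquad\sum_{i\notin\operatorname{supp}w}u_i\le H^2(u,w).\tag{2}$$
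If $w'\in\Delta$ has $w'_i\propto w_i\exp(g_i)$ and $u\in\Delta$ has $\operatorname{supp}u\subseteq\operatorname{supp}w$, then direct expansion gives
$$\langle g,u-w'\rangle=V_w(u)-V_{w'}(u)-V_w(w').\tag{3}$$

**Access to the matrix.** An *entry oracle* maps $|i,j,s\rangle$ to $|i,j,s\oplus A_{ij}\rangle$. A *probability oracle* is a unitary, controlled on $(i,j)$, that acts on a polylogarithmic workspace. Applied to the zero workspace, it produces a state whose first qubit is measured as $1$ with probability $(1+A_{ij})/2$. Inverse and controlled queries are allowed. Two entry queries implement a probability query.

**Runtime.** Following [BGJST23], we charge unit time for a query, a gate, an arithmetic operation, or an access to a classically written memory that can be read in superposition. We treat elementary functions and rotations as exact. The query bounds do not depend on these conventions. Vectors are stored as lists of nonzero entries.

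The notation $\widetilde O$ hides polylogarithmic factors. The notation $\widehat O$ hides a factor
$$\ell^{O(1)}\exp\Big(O\big(\sqrt{\log(1/\epsilon)\log\ell}\,\big)\Big),$$
which is at most $\epsilon^{-\delta}\ell^{O(1/\delta)}$ for every $\delta\in(0,1)$.

## 3 Recursive variance reduction framework

Fix a branching factor $K\ge24$ and a depth $J\ge3$, and set
$$c=\frac1{24K},\qquad\gamma=\frac1{4K^J},\qquad\Lambda=\log\frac N\gamma+3 .$$
For $0\le j\le J$, level $j$ has parameters
$$\tau_j=\frac14\Big(\frac K4\Big)^j,\quad\beta_j=\frac1{10^4K\tau_j},\quad\nu_j=K(\nu_{j-1}+2\gamma),\quad M_j=\frac{K(\Lambda+4)+\ell M_{j-1}}4,$$
where the recurrences start from $\nu_0=0$ and $M_0=1$. Unrolling them gives
$$\nu_j\le4\gamma K^j\le1,\qquad M_j\le K(\Lambda+4)\ell^j.\tag{4}$$

### 3.1 Relaxed proximal oracles of bounded width

A *reference pair* $(w,h)$ consists of a point $w\in\Delta$ and numbers $h_i$ for $i\in\operatorname{supp}w$, which serve as estimates of $[Gw]_i$. Its *offset* $b\in\mathbb R^N$ has $b_i=h_i-[Gw]_i$ on $\operatorname{supp}w$ and $b_i=0$ elsewhere.

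**Definition 1.** A point $z\in\Delta$ is a *level-$j$ response* to $(w,h)$ if
$$\tau_j\langle Gz+b,u-z\rangle\le V_w(u)-cH^2(z,w)+\nu_j\tag{P}$$
for all $u\in\Delta$ with $\operatorname{supp}u\subseteq\operatorname{supp}w$, and
$$\tau_j[Gz]_i\le M_j\quad\text{for all }i\in[N].\tag{W}$$

Condition (P) strengthens the relaxed proximal condition of [CJST19] by a Hellinger term. It refers to the operator $z\mapsto Gz+b$, for which the supplied values $h$ are exact. Thus the caller accounts for the errors in $h$. Condition (W) is the width bound. Note that $z$ may put mass outside $\operatorname{supp}w$.

**Lemma 1.** *The point $z\in\Delta$ with $z_i\propto w_i\exp(h_i/4)$ is a level-$0$ response to $(w,h)$.*

*Proof.* Condition (W) holds because $|G_{ik}|\le1$. On $\operatorname{supp}w$ we have $Gz+b=h+G(z-w)$. By (3) and (2),
$$\tfrac14\langle h,u-z\rangle\le V_w(u)-H^2(u,z)-H^2(z,w).$$
Also by (2),
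$$\tfrac14\langle G(z-w),u-z\rangle\le H(z,w)H(u,z)\le\tfrac12H^2(z,w)+\tfrac12H^2(u,z).$$
Adding these gives (P), since $c\le1/2$. ∎

### 3.2 Implementation of a level-$j$ oracle

Let $\mathrm{Est}_\beta(i,v)$ denote an estimate of $[Gv]_i$. We call it *accurate* if its error is at most $\beta\|v\|_1$. A level-$j$ call with input $(w,h)$ uses the gradient estimator
$$[\tilde g(p)]_i=\begin{cases}h_i+\mathrm{Est}_{\beta_j}(i,p-w)&i\in\operatorname{supp}w,\\ \mathrm{Est}_{\beta_j}(i,p)&i\notin\operatorname{supp}w.\end{cases}\tag{5}$$

---

**Algorithm 1:** $\mathtt{Oracle}_j(w,h)$

1. If $j=0$, return the point in Lemma 1.
2. Set $w_0=w$. For $t=1,\dots,K$:
   - Sample a set $S_t\subseteq[N]$ as described in Section 3.3.
   - Set $\bar w_t=(1-\gamma)w_{t-1}+\gamma\cdot\mathrm{Unif}(S_t)$, or $\bar w_t=w_{t-1}$ if $S_t$ is empty.
   - Compute $h_t=\tilde g(\bar w_t)$ on $\operatorname{supp}\bar w_t$.
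   - Set $z_t=\mathtt{Oracle}_{j-1}(\bar w_t,h_t)$.
   - Compute $g_t=\tilde g(z_t)$ on $\operatorname{supp}\bar w_t$.
   - Let $w_t\in\Delta$ satisfy $[w_t]_i\propto[\bar w_t]_i\exp(\tau_{j-1}[g_t]_i/2)$.
3. Return $\bar z=\frac1K\sum_{t=1}^Kz_t$.

---

For the rest of Section 3, fix a call at level $j\ge1$ and write $\tau=\tau_{j-1}$ and $\beta=\beta_j$. Define the errors
$$\xi_t=h_t-G\bar w_t-b,\qquad\xi_t'=g_t-Gz_t-b$$
on $\operatorname{supp}\bar w_t$, and set them to zero elsewhere. Since $\operatorname{supp}w\subseteq\operatorname{supp}\bar w_t$, the pair $(\bar w_t,h_t)$ has offset $b_t=b+\xi_t$. If the estimates are accurate and $\tau_j\|b\|_\infty\le1$, then
$$\tau\|b_t\|_\infty\le4/K+2\tau\beta\le1.\tag{6}$$

**Proposition 1.** *Suppose that the call's estimates are accurate and each $z_t$ is a level-$(j-1)$ response to $(\bar w_t,h_t)$. Then, for any sets $S_t$, the output $\bar z$ satisfies (P) at level $j$.*

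*Proof.* Fix $u\in\Delta$ with $\operatorname{supp}u\subseteq\operatorname{supp}w$. Put $\eta=\tau/2$, so that $\eta K=2\tau_j$, and define
$$D_1=\sum_tH^2(w_t,\bar w_t),\qquad D_2=\sum_tH^2(z_t,\bar w_t),\qquad D=\tfrac12D_1+\tfrac c2D_2 .$$

**Regret bound.** Since $\bar w_t\ge(1-\gamma)w_{t-1}$, we have $V_{\bar w_t}(u)\le V_{w_{t-1}}(u)+2\gamma$. Hence (3) gives
$$\eta\langle Gz_t+b+\xi_t',u-w_t\rangle\le V_{w_{t-1}}(u)-V_{w_t}(u)-V_{\bar w_t}(w_t)+2\gamma.$$
Condition (P) for $z_t$, with comparator $w_t$, gives
$$\eta\langle Gz_t+b+\xi_t,w_t-z_t\rangle\le\tfrac12V_{\bar w_t}(w_t)-\tfrac c2H^2(z_t,\bar w_t)+\tfrac12\nu_{j-1}.$$
By skew-symmetry, $z\mapsto\langle Gz+b,u-z\rangle$ is affine. Adding the two inequalities, summing over $t$ and using (2), we get
$$2\tau_j\langle G\bar z+b,u-\bar z\rangle\le V_w(u)-D+K\big(2\gamma+\tfrac12\nu_{j-1}\big)+E,\tag{7}$$
where $E=\eta\sum_t\big(|\langle\xi_t',u-w_t\rangle|+|\langle\xi_t,w_t-z_t\rangle|\big)$.

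**Movement bound.** By (2), $H^2(\bar w_t,w_{t-1})\le2\gamma$. For each $p\in\{\bar w_t,w_t,z_t\}$, the triangle and Cauchy–Schwarz inequalities therefore give
$$H^2(p,w)\le3H^2(z_t,\bar w_t)+3KD_1+6K^2\gamma.\tag{8}$$
Let $R$ be the largest value of $H(p,w)$ over all such $p$ and all $t$. Then
$$R^2\le3D_2+3KD_1+6K^2\gamma\le144KD+6K^2\gamma.\tag{9}$$
Averaging (8) over $p=z_1,\dots,z_K$, and using convexity and $K\ge24$, also gives
$$2cH^2(\bar z,w)\le\frac{6c}KD_2+\frac{D_1}4+\frac{K\gamma}2\le\frac D2+\frac{K\gamma}2.\tag{10}$$

**Error bound.** Let $\xi$ be $\xi_t$ or $\xi_t'$. By (5) and (2), its entries have magnitude at most $2\beta R$ on $\operatorname{supp}w$ and at most $\beta$ elsewhere. Thus, for $p\in\Delta$,
$$|\langle\xi,p-w\rangle|\le4\beta R\,H(p,w)+\beta\sum_{i\notin\operatorname{supp}w}p_i .$$
For $p\in\{w_t,z_t\}$ this is at most $5\beta R^2$, by the last inequality in (2). This step is the reason for using Hellinger distance: it makes the error on newly activated rows quadratic in the movement. For $p=u$ the sum vanishes, and the bound is at most $2\beta R^2+2\beta V_w(u)$.

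Since $\eta K\beta=1/(5000K)$, these bounds and (9) yield
$$E\le\frac{17R^2+2V_w(u)}{5000K}\le\frac D2+\frac{K\gamma}2+V_w(u).\tag{11}$$
Substituting (10) and (11) into (7) gives
$$2\tau_j\langle G\bar z+b,u-\bar z\rangle\le2V_w(u)-2cH^2(\bar z,w)+K\big(3\gamma+\tfrac12\nu_{j-1}\big).$$
The last term is at most $2\nu_j$, which proves (P). ∎

### 3.3 Sampling the active rows

The sampling rule has two parameters: an integer $d\ge1$ and a failure probability $\rho\le1/(12K\ell)$. Set $s=Kd$ and $\kappa=\lceil\log(N/\rho)\rceil$.

Once $z_t$ is known, we associate with it a randomized *test*. On input $i$, the test flags the row with some probability $p_t(i)$, where
$$p_t(i)\le\rho\ \text{ if }\tau[Gz_t]_i\le\Lambda+2,\qquad p_t(i)\ge1-\rho\ \text{ if }\tau[Gz_t]_i>\Lambda+4.\tag{12}$$
Let $q_{t,a}(i)$ be the probability that at least $a$ of the tests $1,\dots,t$, run independently, flag $i$. Write $Q_{t,a}=\sum_iq_{t,a}(i)$. Then $Q_{t,0}=N$, $Q_{0,a}=0$ for $a\ge1$, and $Q_{t,a}$ is nondecreasing in $t$.

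**Sampling rule.** For each $a\in\{0,\dots,\ell\}$, make $8s\kappa$ independent draws. Each draw returns row $i$ with probability
$$\frac{q_{t-1,a}(i)}{Q_{t-1,a}+s},\tag{13}$$
and returns a dummy symbol $\perp$ with the remaining probability. Let $S_t$ be the set of all rows drawn.

For the analysis, suppose that there is a $(1/\tau_J)$-cover $\mathcal N$ with $\log|\mathcal N|\le d$. The algorithm never constructs it. For $f\in\mathcal N$, let $U_f=\{i:\tau f_i>\Lambda+1\}$.

**Definition 2.** The set $S_t$ is *good* if the following hold for every $a\in\{0,\dots,\ell\}$.

1. If $f\in\mathcal N$ and $U_f\cap S_t=\emptyset$, then $\sum_{i\in U_f}q_{t-1,a}(i)\le(Q_{t-1,a}+s)/(4K)$.
2. If $Q_{t-1,a}\le s$, then $S_t$ contains every $i$ with $q_{t-1,a}(i)\ge1/2$.

**Lemma 2.** *Conditionally on the past, $S_t$ is good with probability at least $1-2(\ell+1)\rho$.*

*Proof.* Fix $a$. A set $U_f$ whose weight exceeds the bound in property 1 is missed with probability at most $\exp(-8s\kappa/(4K))=e^{-2d\kappa}\le e^{-d}\rho$. A row as in property 2 is missed with probability at most $\exp(-8s\kappa/(4s))\le\rho/N$. A union bound completes the proof. ∎

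Property 1 holds for the entire cover at once. We may therefore apply it to $z_t$, even though $z_t$ depends on $S_t$.

**Proposition 2.** *In the setting of Proposition 1, suppose also that $\tau_j\|b\|_\infty\le1$ and every $S_t$ is good. Then $\bar z$ satisfies (W) at level $j$.*

*Proof.* If $i\in S_t$, then $V_{\bar w_t}(e_i)\le\log(N/\gamma)$. Applying (P) for $z_t$ with comparator $e_i$, and then (4) and (6), gives
$$\tau[Gz_t]_i\le\log(N/\gamma)+\nu_{j-1}+2\tau\|b_t\|_\infty\le\Lambda\qquad\text{for all }i\in S_t.\tag{14}$$

Choose $f\in\mathcal N$ with $\tau\|f-Gz_t\|_\infty\le1$. By (14), $U_f$ is disjoint from $S_t$. Every $i\notin U_f$ has $\tau[Gz_t]_i\le\Lambda+2$, and hence $p_t(i)\le\rho$. For $1\le a\le\ell$, property 1 now implies
$$Q_{t,a}-Q_{t-1,a}\le\sum_iq_{t-1,a-1}(i)\,p_t(i)\le\Big(\frac1{4K}+\rho\Big)(Q_{t-1,a-1}+s)\le\frac{Q_{K,a-1}+s}{3K}.$$
Summing over $t$ gives $Q_{K,a}\le(Q_{K,a-1}+s)/3$. Consequently, for every $t$,
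$$Q_{t,\ell}\le Q_{K,\ell}\le3^{-\ell}N+s/2\le s .$$

Say that step $t$ *violates* row $i$ if $\tau[Gz_t]_i>\Lambda+4$. Suppose that $\ell$ steps before step $t$ violate $i$. Then $q_{t-1,\ell}(i)\ge1-\ell\rho\ge1/2$ by (12). Property 2 puts $i$ in $S_t$, so by (14) step $t$ does not violate $i$.

Hence each row is violated at most $\ell$ times. Using (W) for $z_t$ in those steps, we obtain
$$\tau_j[G\bar z]_i=\frac14\sum_t\tau[Gz_t]_i\le\frac{K(\Lambda+4)+\ell M_{j-1}}4=M_j.\qquad∎$$

**Corollary 1.** *If all estimates in (5) are accurate and all sampled sets are good throughout the execution of $\mathtt{Oracle}_J(e_1,0)$, then its output $z$ satisfies $\max_i[Gz]_i\le M_J/\tau_J$.*

*Proof.* The initial offset is zero because $G_{11}=0$. By (6), every level-$j$ call has an offset of $\ell_\infty$ norm at most $1/\tau_j$. Induction on $j$, using Lemma 1 and Propositions 1 and 2, shows that every level-$j$ call returns a level-$j$ response. The claim is (W) at level $J$. ∎

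## 4 Application to matrix games

### 4.1 Quantum estimator and sampler

We use two results of Brassard, Høyer, Mosca and Tapp [BHMT02]. Consider a measurement-free quantum circuit with unknown acceptance probability $p$.

- *Amplitude estimation* finds $p$ to additive error $\beta$, with probability at least $8/\pi^2$, using $O(1/\beta)$ applications of the circuit and its inverse.
- For $p>0$, *amplitude amplification* produces an accepting outcome using $O(1/\sqrt p)$ applications in expectation. It only rescales the accepting and rejecting components of the state. The outcome therefore has the circuit's output distribution conditioned on acceptance.

**Lemma 3.** *Assume a probability oracle for $G$, and let $\beta\in(0,1]$. After $\widetilde O(1+|\operatorname{supp}v|)$ preprocessing time, a circuit of cost $\widetilde O(1/\beta)$ takes $i$ as input and outputs an estimate $\mathrm{Est}_\beta(i,v)$ that is accurate with probability at least $1-\rho$.*

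*Proof.* If $v=0$, output zero. Otherwise, store the signs of $v$ and a binary tree of partial sums of $|v_k|$. Descending the tree with controlled rotations samples $k$ coherently with probability $|v_k|/\|v\|_1$. Query the coin for $G_{ik}$, and flip the result if $v_k<0$. The acceptance probability is $(1+[Gv]_i/\|v\|_1)/2$. Estimate it to error $\beta/2$, taking the median of $O(\log(1/\rho))$ runs. All measurements can be deferred, so the input $i$ may be in superposition. ∎

**Lemma 4.** *Suppose that a circuit of cost $C$ accepts input $i\in[N]$ with probability $q(i)$. Let $Q=\sum_iq(i)$ and let $s\ge1$ be an integer. There is a procedure with runtime $\widetilde O(C\sqrt{1+N/s})$ that fails with probability at most $\rho$. Conditioned on not failing, it returns $i$ with probability $q(i)/(Q+s)$ and returns $\perp$ otherwise.*

*Proof.* Add $s$ dummy inputs that are always accepted, and apply the circuit to a uniform superposition of the $N+s$ inputs. The acceptance probability is at least $s/(N+s)$, and the conditional distribution is the required one. Run amplitude amplification, stopping after a sufficiently large constant times $\sqrt{1+N/s}$ applications. Repeat up to $O(\log(1/\rho))$ times until a run accepts. ∎

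### 4.2 Full algorithm and complexity analysis

**Theorem 1.** *Let $A\in[-1,1]^{m\times n}$, $r=\max\{1,\operatorname{rank}A\}$ and $\epsilon\in(0,1/2]$. In the model of Section 2, there is a quantum algorithm that receives $m$, $n$, $\epsilon$ and either a probability oracle or an entry oracle for $A$. With probability at least $0.99$, it outputs a classical $\epsilon$-approximate saddle point within time*
$$\widehat O\Big(\epsilon^{-1}\sqrt{(m+n)\min\{r,\epsilon^{-2}\}}\Big).$$

*Proof.* Form $G$ as in Lemma 6 of Appendix A, and put $\epsilon'=\epsilon/96$. It suffices to find $z\in\Delta$ with $\max_i[Gz]_i\le2\epsilon'$.

**Parameters.** Take
$$J=3+\Big\lfloor\sqrt{\log(1/\epsilon')/\log\ell}\Big\rfloor,\qquad K=\Big\lceil1536\,\ell^4(1/\epsilon')^{1/(J-2)}\Big\rceil .$$
Then $J,K=\widehat O(1)$ and $\tau_J\le K^J=\widehat O(1/\epsilon)$. Let $\rho=(\epsilon/N)^{C_0}$ for a sufficiently large absolute constant $C_0$.

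We have $\Lambda+4\le\ell+9+JK\le2\ell JK$. Hence (4) gives
$$\frac{M_J}{\tau_J}\le\frac{8\ell J(4\ell)^J}{K^{J-2}}\le\epsilon'.\tag{15}$$
The last step uses $8\ell J\le(24\ell)^{J-2}$ and $(4\ell)^J\le(64\ell^3)^{J-2}$, both valid for $J\ge3$.

**Implementation for a given $d$.** Run $\mathtt{Oracle}_J(e_1,0)$, using Lemma 3 for (5). For test $t$, estimate $\tau[Gz_t]_i$ to error $1$ by Lemma 3, and flag $i$ if the estimate exceeds $\Lambda+3$. This test satisfies (12). To draw from (13), apply Lemma 4 to the circuit that runs the first $t-1$ tests on separate workspaces and counts the flags. A failed draw is recorded as $\perp$.

**Runtime.** Each call makes $K(\ell+1)\cdot8s\kappa=\widehat O(d)$ draws. A reference point is supported on the initial row and on rows drawn by calls currently on the recursion stack. All the vectors $w$, $\bar w_t$ and $w_t$ therefore have support size $\widehat O(d)$. A level-$j$ output averages $K^j$ level-$0$ outputs, so its support has size $\widehat O(K^jd)$.

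Apart from its recursive calls, a level-$j$ call has three costs.

- Vector arithmetic and preprocessing take time $\widehat O(K^jd)$.
- It makes $\widehat O(d)$ estimates in (5), each of cost $\widetilde O(1/\beta_j)=\widehat O(K^j)$.
- It makes $\widehat O(d)$ draws, each of cost $\widehat O(K^j\sqrt{1+N/d})$.

There are $K^{J-j}$ calls at level $j$. The total time is thus
$$\widehat O\big((d+\sqrt{Nd})/\epsilon\big),\tag{16}$$
whether or not the random steps succeed.

**Correctness.** By Lemmas 6 and 7, there is a $(1/\tau_J)$-cover with $\log|\mathcal N|\le d_*$, for an integer $d_*=\widehat O(\min\{r,\epsilon^{-2}\})$. Suppose that $d_*\le d\le2d_*$. The number of estimates and draws is at most $\mathrm{poly}(N/\epsilon)\log(1/\rho)$. By Lemmas 2–4 and a union bound, the hypotheses of Corollary 1 hold with probability at least $0.999$. In that event, (15) gives $\max_i[Gz]_i\le\epsilon'$.

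**Unknown rank.** Run the method for $d=1,2,4,\dots$, and check each output $z$ as follows. Flag a row if an estimate of $[Gz]_i$ to error $\epsilon'/2$ exceeds $3\epsilon'/2$. Make $3\kappa$ draws using Lemma 4 with $s=1$, and accept $z$ if all of them return $\perp$. This check takes time $\widetilde O(\sqrt N/\epsilon)$.

If $\max_i[Gz]_i\le\epsilon'$, then $Q\le N\rho$, so we reject with probability $O(\kappa N\rho)$. If $\max_i[Gz]_i>2\epsilon'$, then $Q\ge1/2$. Each successful draw then returns a row with probability at least $1/3$, so we accept with probability $O(\kappa\rho)$.

With probability at least $0.99$, the algorithm therefore stops at some $d\le2d_*$ with a valid output. Summing (16) over the values of $d$ tried, and using $r\le N$, gives the stated time. ∎

## 5 Lower bounds

We take $m\ge n$, which loses no generality because we may replace $A$ by $-A^\top$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m\ge n\ge r\ge C$ and $0<\epsilon\le1/C$. Suppose that a quantum algorithm outputs a classical $\epsilon$-approximate saddle point, with probability at least $2/3$, for every $A\in[-1,1]^{m\times n}$ of rank at most $r$. Then its worst-case number of queries is*

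1. *$\Omega\big(\epsilon^{-1}\sqrt{m\min\{r,\epsilon^{-2}\}}\big)$ with a probability oracle;*
2. *$\Omega\big(\min\{r,\epsilon^{-1}\}\sqrt{m\min\{r,\epsilon^{-2}\}}\big)$ with an entry oracle.*

We hide one slightly better row in each of $k$ groups, and force every approximate equilibrium to spread its mass across the groups.

### 5.1 The hard games

In case 1, let $L$ be the largest power of two that is at most $1/(100\epsilon)$. In case 2, let it be the largest power of two that is at most $\min\{1/(100\epsilon),r/2^{23}\}$. Let $k$ be the largest power of two that is at most $\min\{L^2,r/4\}$, and set
$$g=\lfloor m/(2k)\rfloor\ge2,\qquad\sigma=2/L.$$
In both cases $k=\Theta(\min\{r,\epsilon^{-2}\})$. For large enough $C$ we have $L\ge2^{20}$ and $k\ge2$, and in case 2 also $k\ge2^{20}L$.

We describe $B=2A$. It has $k$ groups of $g$ *data rows*. Independently in each group, one uniformly random row is *marked*.

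**Public columns.** Let $F$ be a $k\times k$ Hadamard matrix whose first column is all ones. Each of its other columns $l$ gives two columns of $B$. Their entries are $\sigma\pm F_{al}$ on the data rows of group $a$, and $\sigma$ on all non-data rows.

**Hidden columns in case 1.** There is one hidden column. It equals $\sigma$ on marked rows and $0$ elsewhere.

**Hidden columns in case 2.** There are $L$ hidden columns. On these columns, each data row holds an independent uniformly random sign vector, with sum $2$ if the row is marked and sum $0$ otherwise. We add $2(L-1)$ *helper rows*. Their hidden entries are the nonconstant rows, and their negatives, of an $L\times L$ Hadamard matrix whose first row is all ones.

Complete the matrix to size $m\times n$ by repeating a public column and adding non-data rows with hidden entries $0$. There are at most $r$ distinct columns, so $\operatorname{rank}A\le r$. All entries of $A$ lie in $[-1,1]$.

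**Lemma 5.** *With probability at least $0.99$ over the game, every $\epsilon$-approximate saddle point $(x,y)$ has the following property. In at least $0.92k$ groups, the marked row is the unique row to which $y$ gives the most mass.*

*Proof.* We first show that the value of $B$ is at least $0.99\sigma$. In case 1, the uniform distribution on marked rows earns $\sigma$ against every column.

In case 2, this distribution earns $\sigma$ against the public columns and a vector $\sigma\mathbf 1+f$ against the hidden columns. Here $f\perp\mathbf 1$ and $\mathbb E\|f\|_2^2\le L/k\le2^{-20}$. By Markov's inequality, $\|f\|_2\le0.01$ with probability at least $0.99$. By Cauchy–Schwarz, the coefficients of $f$ in the Hadamard basis have $\ell_1$ norm at most $\|f\|_2$. We can therefore cancel $f$ by adding mass at most $0.01$ on helper rows. Normalizing proves the claim.

Since $2\epsilon\le0.01\sigma$, the strategy $y$ earns at least $0.98\sigma$ against every column of $B$. Averaging over the hidden columns shows that it puts mass at least $0.98$ on marked rows.

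Let $Y_a$ be the mass of group $a$. The public columns imply $|\sum_aY_aF_{al}|\le0.02\sigma$ for every nonconstant column $l$. Parseval's identity and $k\le L^2$ then give
$$k\|Y\|_2^2\le1+k(0.04/L)^2\le1.0016 .$$
In a group where the marked row is not the unique heaviest, its mass is at most the group's unmarked mass. Such groups hold marked mass at most $0.02$ in total. The remaining groups thus have total mass at least $0.96$. By Cauchy–Schwarz, there are at least $0.96^2k/1.0016\ge0.92k$ of them. ∎

### 5.2 Proof of Theorem 2

Guess that the heaviest row of $y$ in each group is marked. By Lemma 5, the success probability, averaged over games and groups, is at least $\frac23\cdot0.99\cdot0.92>0.6$.

In case 1, we use the probability oracle that rotates one qubit by the angle $\pi/4+\frac12\arcsin A_{ij}$.

**Neighboring games.** For a random game $\omega$ and a group $a$, form $\omega'$ by moving the mark to a uniformly random other row of that group. In case 2, do this by flipping a random hidden $+1$ of the old marked row and a random hidden $-1$ of the new one.

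The neighbor relation is symmetric and regular, so the pair $(\omega,\omega')$ is exchangeable. The two matrices differ in exactly two positions: $\pi$ in the old marked row and $\pi'$ in the new one.

Defer all measurements, and let $\psi_\omega$ be the algorithm's current state on input $\omega$. Define
$$W=\sum_{a=1}^k\mathbb E_a\,|\langle\psi_\omega,\psi_{\omega'}\rangle|,$$
where $\mathbb E_a$ averages over neighbors in group $a$. Initially $W=k$.

**Final value.** The correct guesses in group $a$ differ for $\omega$ and $\omega'$. The total variation distance $\theta$ between the two distributions of the guess is therefore at least the sum of the two success probabilities minus $1$. Its average over groups and pairs is at least $0.2$. We also have $|\langle\psi_\omega,\psi_{\omega'}\rangle|\le\sqrt{1-\theta^2}\le1-\theta^2/2$. By Jensen's inequality, $W\le0.98k$ at the end.

**Effect of one query.** Let $\alpha_\omega(\pi)$ be the norm of the component of $\psi_\omega$ that queries position $\pi$. Let $\mu_a$ be the expected squared norm of the component that queries group $a$, so that $\sum_a\mu_a\le1$. Set $(\chi,L')=(1/L,1)$ in case 1 and $(\chi,L')=(2,L/2)$ in case 2.

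At each of the two changed positions, the oracles differ by at most $\chi$ in operator norm. The same holds for inverse and controlled queries. Given $\omega$, the position $\pi$ is uniform among at least $L'$ positions in group $a$. Given $\omega'$, it is uniform among $(g-1)L'$ positions in that group.

By exchangeability and Cauchy–Schwarz, one query changes the $a$th term of $W$ by at most
$$2\chi\,\mathbb E_a\big[\alpha_\omega(\pi)\alpha_{\omega'}(\pi)\big]\le2\chi\sqrt{\frac{\mu_a}{L'}\cdot\frac{\mu_a}{(g-1)L'}}\le\frac{8\mu_a}{L\sqrt{g-1}} .$$
Other gates leave $W$ unchanged. The number of queries is therefore at least
$$kL\sqrt{g-1}/400=\Omega(L\sqrt{mk}).$$
Substituting the values of $L$ and $k$ proves both cases. ∎

## Appendix A: Standard results

### A.1 Symmetrization

The following construction is due to Gale, Kuhn and Tucker [GKT50] and is also used in [GK95].

**Lemma 6.** *Let $A'=(A+3\cdot\mathbf 1\mathbf 1^\top)/4$ and*
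$$G=\begin{pmatrix}0&A'&-\mathbf 1\\-A'^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
*Then $\operatorname{rank}G\le2\operatorname{rank}A+4$, and a probability query to $G$ costs $O(1)$ probability queries to $A$. If $z=(p,q,\theta)\in\Delta^{m+n+1}$ satisfies $Gz\le\delta\mathbf 1$ with $0<\delta\le1/20$, then $x=q/\|q\|_1$ and $y=p/\|p\|_1$ form a $48\delta$-approximate saddle point for $A$.*

*Proof.* The rank bound follows from the block form. A coin for $A'_{ij}$ returns $1$ with probability $3/4$ and otherwise uses the coin for $A_{ij}$. Negating an entry flips its coin.

Write $P=\|p\|_1$ and $Q=\|q\|_1$. The hypothesis says that
$$A'q\le(\theta+\delta)\mathbf 1,\qquad A'^\top p\ge(\theta-\delta)\mathbf 1,\qquad P\le Q+\delta .$$
The entries of $A'$ lie in $[1/2,1]$, so $Q/2\le\theta+\delta$ and $\theta-\delta\le P$. Hence $1=P+Q+\theta\le3Q+3\delta$. It follows that $Q\ge1/4$ and $P\ge\theta-\delta>0$. The duality gap for $A'$ is at most
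$$\frac{\theta+\delta}Q-\frac{\theta-\delta}{Q+\delta}=\frac{\delta(\theta+\delta+2Q)}{Q(Q+\delta)}\le\frac{3\delta}Q\le12\delta .$$
The gap for $A$ is four times as large. ∎

### A.2 Covering bounds

**Lemma 7.** *For $\zeta\in(0,1]$, there is a $\zeta$-cover with*
$$\log|\mathcal N|\le\min\Big\{\operatorname{rank}(G)\log(3/\zeta),\ \big\lceil2\zeta^{-2}\log(4N)\big\rceil\log N\Big\}.$$

*Proof.* The set $G\Delta$ lies in the $\ell_\infty$ unit ball of the column space of $G$. By volume comparison, a maximal $\zeta$-separated subset of that ball has at most $(1+2/\zeta)^{\operatorname{rank}G}$ points. This gives the first bound.

The second is the sampling argument of [Alt94, LY94]. Given $z\in\Delta$, average $T=\lceil2\zeta^{-2}\log(4N)\rceil$ columns of $G$ drawn independently from $z$. By Hoeffding's inequality and a union bound, the average is within $\ell_\infty$ distance $\zeta$ of $Gz$ with probability at least $1/2$. There are at most $N^T$ such averages. ∎
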